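# Sparse Certificates for $r$-Robustness of a Digraph: A Nearly Tight Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean subsequence reduced (MSR) algorithms reach resilient consensus when the communication network is $r$-robust. We study how much surplus robustness a digraph needs before most of its edges can be removed while keeping it $r$-robust. Fix $0<\epsilon<1$, let $r\ge2$, let $n$ be the number of vertices, and let $N=n/r$ be sufficiently large. We prove that every digraph with robustness at least $Cr\ln N$ has an $r$-robust spanning subgraph with in-degrees at most $CrN^{\epsilon}$. We also construct digraphs with robustness at least $cr\ln N/\ln\ln N$ in which every $r$-robust spanning subgraph has at least $n^2/N^{\epsilon}$ edges. The positive constants $C$ and $c$ depend only on $\epsilon$. Thus no constant-factor surplus suffices, and the required surplus is determined up to a factor $O(\ln\ln N)$. The upper bound is an existence result and does not give a polynomial-time algorithm.

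## I. Introduction

Resilient consensus asks the honest agents of a network to agree although some of their peers are faulty or hostile. Classical solutions rely on high connectivity and on knowledge of the topology [2], [3]. MSR algorithms are local: each agent discards the most extreme values it receives and averages the rest [4], [5]. They need a stronger topological property, called $r$-robustness [4]. This property and its variants also underlie resilient optimization [6] and estimation [7].

Deciding $r$-robustness is coNP-complete [8], and exact methods such as [9] take exponential time in the worst case. Yi, Wang, He, Patterson and Johansson [1] proposed to certify $r$-robustness only when the network has a surplus of robustness. For a surplus linear in $n$, and under a minimum in-degree assumption, they gave a linear-time randomized test based on a small sample of vertices.

We ask whether a surplus allows the network itself to be made small. A sparse $r$-robust spanning subgraph is a witness that the whole network is $r$-robust. It is also a communication plan, because the agents can switch off all other links and keep their guarantee.

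For connectivity no surplus is needed. Every $r$-connected graph or digraph has an $r$-connected spanning subgraph with $O(rn)$ edges [10], [11]. Sparse $r$-robust networks are known as well [4], [12], [13], but these constructions choose the topology freely. We know of no earlier nontrivial bound, for $r\ge2$, on the size of $r$-robust subgraphs of an arbitrary given digraph.

Our main result, Theorem 1, locates the required surplus. Let $N=n/r$ be large and let $\epsilon$ be fixed. A surplus factor $O(\ln N)$ always allows in-degrees $O(rN^\epsilon)$. With a surplus factor $\Omega(\ln N/\ln\ln N)$, some digraphs still need average in-degree $rN^{1-\epsilon}$. In particular, there are $\Omega(\ln n/\ln\ln n)$-robust digraphs in which $n^{2-\epsilon}$ edges are needed just to stay $2$-robust. We also show that a surplus factor $O(\ln^4n)$ allows in-degrees $O(r\ln^6n)$.

Several of our tools come from elsewhere. The peeling order in Lemma 1 is the one used for strongly robust graphs in [7]. Intersecting logarithmically many random sets is related to the approximation of subadditive functions by fractionally subadditive ones [14]. Halving one coordinate at a time, as in Theorem 2, follows multidimensional approximate agreement [15]. The lower bound borrows from probabilistically checkable proofs. Its vertices are functions of a hidden object, as in the long code [16], and its analysis uses Fourier-analytic linearity testing [17] and list decoding in the style of [18].

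*Outline.* Section II gives definitions and Section III states the problem. Section IV presents two constructions, which are analyzed in Section V. Sections VI and VII contain a discussion and the conclusion. The remaining proofs are in the appendix.

## II. Preliminaries

### A. Concepts and Notations

A digraph $G=(V,E)$ has $n\ge2$ vertices and no loops or parallel edges. The set of in-neighbors of $v$ is $\mathcal N^{\downarrow}_v$. All subgraphs are spanning. For $\mu:V\to\mathbb R_{\ge0}$, the *mass* of $S\subseteq V$ is $\mu(S)=\sum_{v\in S}\mu(v)$.

**Definition 1 ($r$-robustness [4]).** A nonempty set $S\subseteq V$ is *$r$-reachable* if $|\mathcal N^{\downarrow}_v\setminus S|\ge r$ for some $v\in S$. A digraph is *$r$-robust* if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable.

**Definition 2 ($k$-closed set).** A nonempty set $S\subseteq V$ is *$k$-closed* if each of its vertices has at most $k$ in-neighbors outside $S$.

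A digraph is $(k+1)$-robust exactly when any two $k$-closed sets intersect. We use the following facts freely.

- A set that is $k$-closed in a digraph is $k'$-closed in every subgraph, for all $k'\ge k$.
- A nonempty intersection of a $k$-closed set and a $k'$-closed set is $(k+k')$-closed.
- For $r\ge2$, all in-degrees of an $r$-robust digraph are at least $r$. This follows by considering the pair $\{v\}$, $V\setminus\{v\}$.

### B. Robustness and Resilient Consensus

In the W-MSR algorithm with parameter $F$, an honest vertex discards the $F$ largest received values that exceed its own, or all of them if there are fewer than $F$. It treats smaller values in the same way, and takes a weighted average of what remains, including its own value. Suppose that the network is $(2F+1)$-robust and that each honest vertex has at most $F$ malicious in-neighbors. Then the honest values converge to a common point in the range of the honest initial values [4].

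## III. Problem Formulation

An *$r$-certificate* of $G$ is an $r$-robust spanning subgraph of $G$.

**Problem 1.** Given integers $n$ and $R\ge r\ge2$, how many edges suffice for an $r$-certificate of every $R$-robust digraph on $n$ vertices?

As in [1], there is a gap between the robustness that is assumed and the robustness that is certified. We call $R/r$ the *surplus factor* and write $N=n/r$. The average in-degree of an $r$-certificate lies between $r$ and $rN$. We want to know at which surplus factor the worst case moves from one end of this range to the other.

## IV. Constructions

We first describe a procedure that builds a sparse certificate. We then describe a digraph that has none.

### A. Steering Closed Sets with Few Edges

**Lemma 1.** Let $G$ be $(k+1)$-robust and let $V=V_1\cup V_2$. There are $i\in\{1,2\}$ and $D\subseteq E$, with at most $k+1$ edges into each vertex, such that every $k$-closed set of $(V,D)$ meets $V_i$.

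We measure the progress of the procedure by the mass of a cover.

**Definition 3 ($k$-cover).** A function $\mu:V\to\mathbb R_{\ge0}$ is a *$k$-cover* of a digraph $H$ if $\mu(S)\ge1$ for every $k$-closed set $S$ of $H$. Its mass is $\mu(V)$.

A cover remains a cover when edges are added.

**Lemma 2.** Let $G$ be $(k+1)$-robust, let $\mu$ be a $2k$-cover of a subgraph $H$, and let $V$ be the disjoint union of $W_1$ and $W_2$. One can add to $H$ at most $k+1$ edges of $G$ into each vertex so that, for some $i\in\{1,2\}$, every $k$-closed set $S$ of the new graph has $\mu(S\cap W_i)\ge1/2$.

Both lemmas are proved in Appendix B. We write $\mathrm{Push}(k,W_1,W_2)$ for the operation of Lemma 2. It updates $H$ and returns $i$.

### B. The Pruning Procedure

The procedure has two parts. A constant number of calls to Shrink reduce the mass of a cover from $N$ to a small power of $N$. Each call costs a factor $4$ in the closedness parameter. Link then eliminates the remaining disjoint pairs of closed sets, at the cost of a logarithmic factor.

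**Algorithm 1: $\mathrm{Prune}(G,r,\epsilon)$**

1. Set $b=\lceil2N^{\epsilon/200}\rceil$, $s=\lceil200/\epsilon\rceil$, $\nu_*=128b^8$, $t=\lceil8\ln\nu_*\rceil$, and $k_j=2tr\,4^{s-j}$ for $0\le j\le s$.
2. Let $H$ consist of any $2k_0$ edges of $G$ into each vertex. Set $\mu\equiv1/r$ and $j=0$.
3. While $\mu(V)\ge\nu_*$, increase $j$ by one and set $(H,\mu)\gets\mathrm{Shrink}(H,\mu,k_j,b)$.
4. Return $\mathrm{Link}(H,\mu,r,t)$.

In Shrink, a set is *light* if it is $k$-closed in the current graph $H$ and has mass at most $b$.

**Algorithm 2: $\mathrm{Shrink}(H,\mu,k,b)$**

Set $\nu=\mu(V)$ and start with an empty list $\mathcal L$ of *recorded* sets. Repeat the following round.

1. Take a maximal family $\mathcal S$ of pairwise disjoint light sets, and let $Y$ be its union.
2. If $|\mathcal S|<\nu/b^2$, return $H$ and $\mu'=\mu/b+\mu\mathbf 1_Y$.
3. Take a maximal subfamily $\mathcal S'\subseteq\mathcal S$ whose members are at pairwise distance at least $4$ in the intersection graph of $\mathcal L\cup\mathcal S$.
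4. For $S\in\mathcal S'$, let $\hat S$ be the union of $S$ and all recorded sets that meet $S$. By step 3, these unions are pairwise disjoint.
5. Split $\mathcal S'$ as evenly as possible into $\mathcal S_1$ and $\mathcal S_2$. Partition $V$ into $W_1,W_2$ so that $\hat S\cap W_i=\varnothing$ whenever $S\in\mathcal S_i$.
6. Let $i=\mathrm{Push}(2k,W_1,W_2)$ and record the members of $\mathcal S_i$.

In Link, a set $P$ is an *atom* if $\mu(P)\ge1$ and every $k$-closed set $A$ of the input graph that meets $P$ has $\mu(A\cap P)\ge\frac78\mu(P)$. For atoms $P,Q$, consider all disjoint $k$-closed sets $A,B$ of the current graph such that $A$ meets $P$ and $B$ meets $Q$. Let $\mathcal K(P,Q)$ be the convex hull of the corresponding vectors $(\mathbf 1_A,\mathbf 1_B)$.

**Algorithm 3: $\mathrm{Link}(H,\mu,k,t)$**

1. Take a maximal family of pairwise disjoint atoms.
2. For each ordered pair $P,Q$ in this family, repeat the following while $\mathcal K(P,Q)\neq\varnothing$:
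   - Choose $(x,y)\in\mathcal K(P,Q)$ that minimizes $\Phi(x,y)=\sum_v\mu(v)(x_v^2+y_v^2)$.
   - Set $W_1=\{v:x_v\le1/2\}$ and $W_2=V\setminus W_1$, and call $\mathrm{Push}(tk,W_1,W_2)$.
3. Return $H$.

### C. A Digraph That Cannot Be Pruned

Fix integers $\ell\ge1$, $t\ge100\ell$ and $k\ge1$. Let $d=2\ell t$. Let $q$ be the least prime with $q\ge t^{13\ell}$, so that $q\le2t^{13\ell}$, and write $\mathbb F=\mathbb F_q$.

Let $\Sigma$ be the set of linear maps $\sigma:\mathbb F^d\to\mathbb F^\ell$. Write $\sigma_i=\sigma(e_i)$, where $e_1,\dots,e_d$ is the standard basis. Each vertex of the digraph will store about half of the description of such a map. There will then be roughly $|\Sigma|^{1/2}$ vertices, while each map will require edges of its own.

Fix an order on $\mathbb F^\ell$ and order $\Omega=(\mathbb F^\ell)^3$ lexicographically. We need three kinds of objects.

- A *view* is a triple $X=(x_1,x_2,x_3)\in(\mathbb F^d)^3$. We put $\sigma(X)=(\sigma(x_1),\sigma(x_2),\sigma(x_3))\in\Omega$.
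- A *table* $\Lambda$ is a set of at most $2t$ disjoint nonempty intervals of $\Omega$, each with a sign $\pm1$. We also regard it as a function $\Omega\to\{-1,0,1\}$ that vanishes outside its intervals.
- A *mask* is a subset of $\Sigma$ of one of the following forms, where $z\in\Sigma$:
$$T^{=}_i(z)=\{\sigma:\sigma_j=z_j\text{ for all }j\le i\},\qquad 0\le i\le d/2,$$
$$T^{\ne}_i(z)=\{\sigma:\sigma_j\ne z_j\text{ for some }j>i\},\qquad d/2\le i\le d.$$

Note that $T_0^{=}(z)=\Sigma$ and $T_d^{\ne}(z)=\varnothing$.

A *state* is a tuple $s=(X,\Lambda,\omega,T)$ consisting of a view, a table, a point of $\Omega$ and a mask. It defines a function on $\Sigma$:
$$f_s(\sigma)=\begin{cases}0&\text{if }\sigma(X)=\omega\text{ and }\sigma\notin T,\\ \Lambda(\sigma(X))&\text{otherwise.}\end{cases}$$

The digraph $G(\ell,t,k)$ has $(2t+1)k$ vertices for each state, called its *copies*. We designate $k$ of them as *principal*. There are two types of edges.

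1. Suppose that $f_{s'}$ agrees with $f_s$ on $\operatorname{supp}f_s$ with at most one exception. Then there is an edge from every copy of $s'$ to every copy of $s$, loops excluded. If there is an exception $\sigma$, these edges have *color* $\sigma$.
2. Suppose that the table of $s$ has more than $t$ intervals, and that $s'$ is obtained by deleting one of them. Then there is an edge from every principal copy of $s'$ to every copy of $s$.

An edge may have both types, but it has at most one color.

## V. Analysis

**Theorem 1.** For every $0<\epsilon<1$ there are constants $C,c>0$ such that the following holds for all integers $r\ge2$ and $n\ge Cr$, with $N=n/r$.

1. Every $\lceil Cr\ln N\rceil$-robust digraph on $n$ vertices has an $r$-certificate with maximum in-degree at most $CrN^\epsilon$.
2. There is a $\lceil cr\ln N/\ln\ln N\rceil$-robust digraph on $n$ vertices in which every $r$-certificate has at least $n^2/N^\epsilon$ edges.

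The proof rests on four lemmas, which are proved in Appendix C.

*Reducing the mass of a cover.*

**Lemma 3.** Let $G$ be $(2k+1)$-robust and let $b\ge1$ be an integer. Let $\mu$ be a $4k$-cover of a subgraph $H$, with mass $\nu\ge128b^8$. Then Shrink makes at most $576b^9$ calls to Push. It returns a subgraph together with a $k$-cover of mass at most $2\nu/b$.

*Eliminating the remaining pairs.*

**Lemma 4.** Let $\nu\ge4$ and $t=\lceil8\ln\nu\rceil$. Let $G$ be $(tk+1)$-robust, and let $\mu$ be a $2tk$-cover of a subgraph $H$, with mass at most $\nu$. Then Link makes at most $\nu^{16}$ calls to Push and returns a $(k+1)$-robust subgraph.

*Every color is needed.*

**Lemma 5.** The digraph $G(\ell,t,k)$ has at most $kq^{(\ell/2+11)d}$ vertices. Each of its $(3k-1)$-robust spanning subgraphs has at least $k^2q^{\ell d}$ edges.

*The colors together give robustness.*

**Lemma 6.** The digraph $G(\ell,t,k)$ is $(tk+1)$-robust.

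*Proof of Theorem 1.* Implicit constants depend only on $\epsilon$.

For part 1, run Algorithm 1. We have $k_0=O(r\ln N)$, so $G$ is $2k_0$-robust when $C$ is large. This makes step 2 possible and meets the robustness hypotheses of Lemmas 3 and 4.

After step 2, every $k_0$-closed set has more than $k_0\ge r$ vertices. Hence $\mu$ is a $k_0$-cover of mass $N$. By Lemma 3, the $j$th call to Shrink turns a $k_{j-1}$-cover into a $k_j$-cover, and multiplies the mass by at most $2/b\le N^{-\epsilon/200}$. After at most $s$ calls we therefore have a $2tr$-cover of mass less than $\nu_*$.

By Lemma 4, the output is $(r+1)$-robust. Its in-degrees are at most
$$2k_0+576b^9sk_0+\nu_*^{16}(tr+1)=O(rb^{128}\ln N)=O(rN^\epsilon).$$

For part 2, take $\ell=\lceil88/\epsilon\rceil$ and $k=\lfloor(r+1)/3\rfloor$. Then $r/4\le k\le r$ and $3k-1\le r$. Regard $N_t=q^{(\ell/2+11)d}$ as a function of $t$. As $t\to\infty$,
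$$\ln N_t=(1+o(1))\,13\ell^2(\ell+22)\,t\ln t .$$
Choose the largest $t$ with $N_t\le N$. For large $N$ we have $t\ge100\ell$, $t=\Omega(\ln N/\ln\ln N)$, and $N_t=N^{1-o(1)}$.

By Lemma 5, $G(\ell,t,k)$ has at most $kN_t\le n$ vertices. Add new vertices until there are $n$. Give each new vertex an edge from every old vertex and no outgoing edges. Every $tk$-closed set contains an old vertex, and its old part is $tk$-closed. By Lemma 6, the padded digraph is $(tk+1)$-robust, and $tk=\Omega(r\ln N/\ln\ln N)$.

An $r$-certificate of the padded digraph restricts to an $r$-certificate of $G(\ell,t,k)$, since the new vertices have no outgoing edges. By Lemma 5, for large $N$ its number of edges is at least
$$k^2q^{\ell d}=k^2N_t^{\,2-44/(\ell+22)}\ge\frac{r^2}{16}N_t^{\,2-\epsilon/2}\ge r^2N^{2-\epsilon}=\frac{n^2}{N^\epsilon}.\qquad\blacksquare$$

## VI. Discussion

### A. Communication Cost of Resilient Consensus

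By part 1 of Theorem 1 with $r=2F+1$, a surplus factor $C\ln N$ lets each agent listen to only $O(rN^\epsilon)$ neighbors and keep the guarantee of Section II-B. Part 2 has the following consequence.

**Corollary 1.** Fix $0<\epsilon<1$. For all large $n$, there is a digraph on $n$ vertices on which W-MSR tolerates $\Omega(\ln n/\ln\ln n)$ malicious in-neighbors per honest vertex, and which has the following property. On every spanning subgraph with fewer than $n^{2-\epsilon}$ edges, W-MSR with any parameter $F\ge1$ fails to reach consensus from some initial values, even when all vertices are honest.

*Proof.* Apply part 2 with $r=2$. Each such subgraph has disjoint $1$-closed sets $A$ and $B$. Start with value $0$ on $A$ and value $1$ on all other vertices. In every step, each vertex of $A\cup B$ receives at most one value different from its own and discards it. So these values never change. $\blacksquare$

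### B. Polylogarithmic In-Degree

A larger surplus gives certificates with $rn$ edges up to a polylogarithmic factor. The proof is in Appendix D.

**Theorem 2.** There is an absolute constant $C$ such that, for $n\ge3$ and $r\ge1$, every $\lceil Cr\ln^4n\rceil$-robust digraph on $n$ vertices has an $r$-certificate with maximum in-degree at most $Cr\ln^6n$.

### C. Limitation of the Results

Our procedures search over closed sets, and we do not claim that they run in polynomial time. The constant in part 1 of Theorem 1 grows exponentially with $1/\epsilon$. The surplus factors in its two parts differ by $O(\ln\ln N)$.

The upper bounds also give sparse certificates of undirected graphs, since adding the reversed edges at most doubles the edge count. The lower bound is proved only for digraphs.

## VII. Conclusion and Future Work

Unlike connectivity, robustness of digraphs admits no sparse certificates in general, even with an arbitrarily large constant surplus factor. The worst-case in-degree drops from $rN^{1-\epsilon}$ to $O(rN^\epsilon)$ at a surplus factor between $c\ln N/\ln\ln N$ and $C\ln N$. It remains open to close this gap, to find the certificates of Theorem 1 efficiently, and to decide whether undirected graphs need an unbounded surplus.

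## Appendix

### A. Auxiliary Inequalities

A set $\Gamma\subseteq\mathbb F^p$ is a *cone* if $\alpha\Gamma=\Gamma$ for all nonzero $\alpha\in\mathbb F$.

**Lemma 7.** Let $\Gamma\subseteq\mathbb F^p$ be a cone with $\gamma q^p$ points, of which at most $\beta q^p$ lie in any linear hyperplane. For independent uniform $w,w'\in\mathbb F^p$,
$$\gamma^3-\frac{\gamma^2}{q-1}\ \le\ \mathbb P[w,\,w',\,w+w'\in\Gamma]\ \le\ \gamma^3+\beta\gamma .$$

*Proof.* Let $\hat\Gamma(\xi)=q^{-p}\sum_{w\in\Gamma}\exp(2\pi \mathrm i\,\xi\cdot w/q)$. Averaging over the nonzero multiples of $w$ gives
$$\hat\Gamma(\xi)=q^{-p}\Big(|\Gamma\cap\xi^\perp|-\frac{|\Gamma\setminus\xi^\perp|}{q-1}\Big).$$
So $\hat\Gamma(0)=\gamma$, and all other coefficients are real and lie in $[-\gamma/(q-1),\beta]$. The probability equals $\sum_\xi\hat\Gamma(\xi)^3$. Parseval's identity gives $\sum_\xi\hat\Gamma(\xi)^2=\gamma$, and both bounds follow. $\blacksquare$

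We also use the inner-product form of the Johnson–Lindenstrauss lemma.

**Lemma 8 ([19]).** Given $M\ge2$ vectors of Euclidean norm at most $\Delta$, there is a linear map $\Pi$ into $\mathbb R^{O(\ln M)}$ such that $|\langle\Pi a,\Pi a'\rangle-\langle a,a'\rangle|\le\Delta^2/8$ for all $a,a'$ among them, including $a=a'$.

### B. Proofs from Section IV

*Proof of Lemma 1.* The sets $V\setminus V_1$ and $V\setminus V_2$ are disjoint. By robustness, one of them, say $V\setminus V_i$, contains no $k$-closed set of $G$.

Start with $S=V\setminus V_i$. While $S$ is nonempty, some $v\in S$ has $k+1$ in-neighbors outside $S$. Put the corresponding $k+1$ edges in $D$ and delete $v$ from $S$.

For any nonempty $A\subseteq V\setminus V_i$, the first vertex of $A$ to be deleted receives $k+1$ edges of $D$ from outside $A$. So $A$ is not $k$-closed in $(V,D)$. $\blacksquare$

*Proof of Lemma 2.* Let $V_i$ be the set of vertices $v$ such that every $k$-closed set $S\ni v$ of $H$ has $\mu(S\cap W_i)\ge1/2$.

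Suppose $v\notin V_1\cup V_2$. Then there are $k$-closed sets $S_1,S_2\ni v$ with $\mu(S_i\cap W_i)<1/2$. Their intersection is $2k$-closed and has mass less than $1$, which is impossible. So $V=V_1\cup V_2$.

Add the edges given by Lemma 1. Every $k$-closed set of the new graph meets $V_i$ and is $k$-closed in $H$. It therefore has mass at least $1/2$ in $W_i$. $\blacksquare$

### C. Proofs from Section V

*Proof of Lemma 3.* Every light or recorded set is $k$-closed in the input graph and has mass at most $b$. If two such sets intersect, their intersection has mass at least $1$.

We first show that, at all times, each vertex lies in at most $2b+1$ recorded sets. Let $S^1,\dots,S^p$ be the recorded sets containing $v$, in order of recording. They come from different rounds, because sets of the same round are disjoint. Since they all contain $v$, we have $\hat S^j\supseteq S^1\cup\dots\cup S^j$.

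Fix $j<p$. The set $S^{j+1}\cap S^p$ is nonempty, and it is $2k$-closed in the graph at the end of the round that recorded $S^j$. By that round's call to Push, it has mass at least $1/2$ outside $\hat S^j$. Hence $S^p$ has mass at least $1/2$ in each of the $p-1$ disjoint sets $S^{j+1}\setminus(S^1\cup\dots\cup S^j)$. This gives $p\le2b+1$.

Now consider a round that passes step 2. Each vertex lies in at most $2b+2$ members of $\mathcal L\cup\mathcal S$. So each member meets at most $b(2b+2)\le4b^2$ members, itself included. Balls of radius $3$ in the intersection graph have at most $64b^6$ members, and therefore
$$|\mathcal S'|\ge\frac{\nu}{64b^8}\ge2 .$$
The round records at least $|\mathcal S'|/3\ge\nu/(192b^8)$ sets. Each recorded set has mass at least $1$, so at most $(2b+1)\nu\le3b\nu$ sets are ever recorded. There are thus at most $576b^9$ such rounds.

At termination $\mu(Y)\le\nu/b$, so $\mu'$ has mass at most $2\nu/b$. Let $A$ be $k$-closed in the final graph. If $A$ is not light, then $\mu(A)/b>1$. If $A$ is light, it meets a member of $\mathcal S$ by maximality, and so $\mu(A\cap Y)\ge1$. In both cases $\mu'(A)\ge1$. $\blacksquare$

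*Proof of Lemma 4.* We first show that every $k$-closed set $P$ of the input graph contains an atom. While some $k$-closed set $A$ meets $P$ with $\mu(A\cap P)<\frac78\mu(P)$, replace $P$ by $A\cap P$. After $t$ replacements we would have a $(t+1)k$-closed set of mass less than $(7/8)^t\nu\le1$, which is impossible. So the process stops earlier, at an atom.

The family in step 1 has at most $\nu$ members. By maximality, every $k$-closed set meets one of them. The sets $\mathcal K(P,Q)$ only shrink when edges are added, and the graph is $(k+1)$-robust once all of them are empty. It remains to bound the number of iterations for one pair $P,Q$.

Consider an iteration with minimizer $(x,y)$. Since $x+y\le1$, we have $x\le1/2$ on $W_1$ and $y\le1/2$ on $W_2$. Suppose that Push returns $1$. The other case is the same with $y$, $Q$ and $W_2$.

Let $(x',y')$ be any point of $\mathcal K(P,Q)$ after the call. Then $x'_v=\mathbb P[v\in A]$ for a random $k$-closed set $A$ of the new graph that meets $P$. Since $P$ is an atom, some $v\in P$ has $x'_v\ge7/8$.

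The intersection of $t$ independent copies of $A$ is therefore nonempty with probability at least $(7/8)^t$. When it is nonempty it is $tk$-closed, and so it has mass at least $1/2$ in $W_1$. Thus
$$\sum_{v\in W_1}\mu(v)(x'_v)^t\ge\frac12\Big(\frac78\Big)^t,\qquad\text{while}\qquad\sum_{v\in W_1}\mu(v)x_v^t\le\nu\,2^{-t}.$$
We have $t\ge12$ and $\nu^{1/t}\le e^{1/8}$. Minkowski's inequality gives
$$\Big(\sum_v\mu(v)|x'_v-x_v|^t\Big)^{1/t}\ge\frac78\,2^{-1/12}-\frac12e^{1/8}\ge\frac14 .$$
As $|x'_v-x_v|\le1$, it follows that $\Phi(x'-x,y'-y)\ge4^{-t}$.

The point $(x,y)$ minimizes the quadratic form $\Phi$ on a convex set that contains $(x',y')$. Hence
$$\Phi(x',y')\ge\Phi(x,y)+\Phi(x'-x,y'-y)\ge\Phi(x,y)+4^{-t}.$$
Since $0\le\Phi\le\nu$ on $\mathcal K(P,Q)$, there are at most $\nu4^t+1\le\nu^{14}$ iterations for each of the at most $\nu^2$ pairs. $\blacksquare$

*Proof of Lemma 5.* There are $q^{3d}$ views and at most $(2q^{6\ell}+1)^{2t}\le q^{7d}$ tables. There are $q^{3\ell}$ points of $\Omega$ and at most $4q^{\ell d/2}$ masks. The vertex bound follows because $4(2t+1)q^{3\ell}\le q^d$.

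Suppose that a subgraph $H$ has fewer than $k^2$ edges of some color $\sigma$. Let $A$ consist of all copies of states with $f_s(\sigma)=1$, and let $B$ consist of those with $f_s(\sigma)=-1$. The constant functions $\pm1$ occur, so each set has more than $k$ vertices.

An edge entering $A$ from outside either has color $\sigma$, or is of type 2 and deletes the interval containing $\sigma(X)$. Each vertex receives at most $k$ edges of the second kind. The same holds for $B$.

At most $k-1$ vertices receive $k$ or more edges of color $\sigma$ in $H$. Remove them from $A$ and $B$. Each remaining vertex has at most $k+(k-1)+(k-1)=3k-2$ in-neighbors outside its set in $H$. So $H$ is not $(3k-1)$-robust. There are $q^{\ell d}$ colors, and the edge bound follows. $\blacksquare$

*Proof of Lemma 6.* We say that a $tk$-closed set *holds* a state if it contains a copy of it. We first show that such a set holds a state that avoids any given small set of linear maps. We then show that two disjoint closed sets would produce a small set of maps that one of them cannot avoid.

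**Step 1: Notation.** A *list* is a function $L:\mathbb F^\ell\to\{-1,0,1\}$ with at most $2t$ nonzero values. It is *short* if it has at most $t$. Its table $\Lambda_L$ consists of the intervals $\{a\}\times(\mathbb F^\ell)^2$ with signs $L(a)$, for $a\in\operatorname{supp}L$. Write
$$[x,L,a,T]=\big((x,0,0),\Lambda_L,(a,0,0),T\big),\qquad [x,L]=[x,L,0,\Sigma].$$
The function of $[x,L]$ is $\sigma\mapsto L(\sigma(x))$.

For $\lambda\in\mathbb F^3$ and a triple $Y$ of vectors, put $\lambda Y=\lambda_1Y_1+\lambda_2Y_2+\lambda_3Y_3$. Then $\sigma(\lambda X)=\lambda\sigma(X)$.

We say that $\lambda$ *separates* a subset of $\Omega$ if $\omega\mapsto\lambda\omega$ is injective on it. A uniform $\lambda$ fails to separate $p$ points with probability at most $\binom p2/q$. If $\Lambda$ has at most $t$ support points and $\lambda$ separates them, let $\lambda\Lambda$ be the short list that gives $\lambda\omega$ the sign $\Lambda(\omega)$ for each $\omega\in\operatorname{supp}\Lambda$.

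**Step 2: Four moves.** Let $A$ be $tk$-closed.

(M1) *Suppose that $A$ holds $s$, and that $f_{s'}$ agrees with $f_s$ on $\operatorname{supp}f_s$ with at most one exception. Then $A$ contains more than half of the copies of $s'$.*

By the edges of type 1, at most $tk$ of these $(2t+1)k$ copies lie outside $A$. Taking $s'=s$ shows that disjoint $tk$-closed sets hold no common state.

(M2) *If $A$ holds $(X,\Lambda,\omega,T)$, then it holds some $(X,\Lambda',\omega,T)$ in which $\Lambda'$ is a restriction of $\Lambda$ to at most $t$ points.*

Repeat the following while the support has more than $t$ points. If the table has at most $t$ intervals, split one of them, which is allowed by (M1). Otherwise a copy of the state has at least $(t+1)k$ in-neighbors of type 2. One of them lies in $A$, so some interval can be deleted. Each deletion reduces the support, so the process ends.

(M3) *Suppose that $A$ holds $(X,\Lambda,\omega,T)$, that $|\operatorname{supp}\Lambda|\le t$, and that $\lambda$ separates $\operatorname{supp}\Lambda\cup\{\omega\}$. Then $A$ holds $[\lambda X,\lambda\Lambda,\lambda\omega,T]$.*

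Take $\sigma$ in the support of the first function. The list $\lambda\Lambda$ gives $\sigma(\lambda X)$ the sign $\Lambda(\sigma(X))$. If $\sigma(\lambda X)=\lambda\omega$, then separation gives $\sigma(X)=\omega$, and hence $\sigma\in T$. So the two functions agree at $\sigma$, and (M1) applies.

(M4) *Suppose that $A$ holds $[x,L]$, and let $X=(x,y,y')$. There is a table $\Lambda$ with at most $t$ support points, all with first entry in $\operatorname{supp}L$, such that $A$ holds $[\lambda X,\lambda\Lambda]$ for all but a $t^2/q$ fraction of $\lambda\in\mathbb F^3$.*

The state $(X,\Lambda_L,0,\Sigma)$ has the same function as $[x,L]$. Apply (M1), (M2) and (M3).

**Step 3: Avoiding a small set of maps.** We claim the following.

$(*)$ *For every $Z\subseteq\Sigma$ with $|Z|\le t^{6\ell}$, the set $A$ holds a state $[x,L]$ in which $L$ is short and $L(z(x))=0$ for all $z\in Z$.*

Take any state held by $A$. Replace its mask by $\Sigma$ using (M1), and apply (M2) and (M3). This shows that $A$ holds some $[x,L]$ with $L$ short.

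We treat the maps $z\in Z$ one at a time. While treating $z$, we keep a held state $[x,L,z(x),T]$ in which $L$ is short and $L(z'(x))=0$ for all earlier maps $z'$. Initially $T=T_0^{=}(z)=\Sigma$.

We can pass from a mask $T$ to a mask $T'$ whenever
$$T\cap\{\sigma:\sigma_i=z_i\}\subseteq T'\tag{1}$$
for some $i$. To see this, let $X=(x,e_i,0)$. By (1), the function of $(X,\Lambda_L,z(X),T')$ agrees with the current function on the support of the latter. So $A$ holds this state. Use (M2) to reduce its table to a table $\Lambda$ with at most $t$ support points.

Choose $\lambda$ that separates $\operatorname{supp}\Lambda\cup\{z'(X):z'\in Z\}$. This is possible because the set has at most $2t^{6\ell}$ points and $2t^{12\ell}<q$. By (M3), $A$ holds $[\lambda X,\lambda\Lambda,z(\lambda X),T']$. For an earlier map $z'$ we have $z'(X)\notin\operatorname{supp}\Lambda$, since $L(z'(x))=0$. By separation, the new list vanishes at $z'(\lambda X)$, as required.

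We now run through the masks
$$T_0^{=}(z),\dots,T^{=}_{d/2}(z),\ T^{\ne}_{d/2}(z),\dots,T^{\ne}_d(z).$$
Every consecutive pair except the middle one satisfies (1). For the middle pair, $T^{=}_{d/2}(z)\setminus T^{\ne}_{d/2}(z)=\{z\}$. So (M1) allows this change of mask, with $z$ as the only possible exception. This is the only step that needs colored edges.

The last mask is empty. The last state therefore has the same function as $[x,L']$, where $L'$ is $L$ with its value at $z(x)$ set to $0$. This completes the treatment of $z$ and proves $(*)$.

**Step 4: Extracting maps from a second closed set.** Suppose, for a contradiction, that $A$ and $B$ are disjoint $tk$-closed sets. Let $U$ be the set of nonzero $x\in\mathbb F^d$ such that $B$ holds $[x,L]$ for some short list $L$.

By $(*)$, $B$ holds some state $[x_B,L_B]$. Apply (M4) to it with uniform $y,y',\lambda$. Conditioned on $(\lambda_2,\lambda_3)\ne0$, the vector $\lambda X$ is uniform. It follows that $U$ misses at most a fraction $2t^2/q+q^{-d}\le3t^2/q$ of $\mathbb F^d$.

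For each $x\in U$, fix a short list $L_x$ such that $B$ holds $[x,L_x]$. Scaling $x$ and the support points of its list by the same nonzero scalar does not change the function. So $U$ is a cone, and we may choose the lists with $\operatorname{supp}L_{\alpha x}=\alpha\operatorname{supp}L_x$ for all $\alpha\neq0$.

Write $a^{(j)}$ for the $j$th entry of $a\in\mathbb F^\ell$. For $1\le j\le\ell$, define the cone
$$\Gamma_j=\{(x,a^{(j)}):x\in U,\ a\in\operatorname{supp}L_x\}\subseteq\mathbb F^{d+1}.$$
It has at most $t$ points above each $x$. While the graph of some linear functional $g:\mathbb F^d\to\mathbb F$ contains more than $q^d/t^5$ of the remaining points, remove those points and put $g$ in a set $Z_j$. Then $|Z_j|\le t^6$, and the remainder $\Gamma'_j$ is a cone.

A linear hyperplane that is not the graph of a functional contains at most $tq^{d-1}\le q^d/t^5$ points of $\Gamma'_j$. So Lemma 7 applies to $\Gamma'_j$ with $\gamma\le t/q$ and $\beta=1/(qt^5)$.

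Call a pair $(x,x')$ *additive* if, for some $j$, there are $w,w'\in\Gamma'_j$ above $x$ and $x'$ with $w+w'\in\Gamma'_j$. By Lemma 7, the fraction of additive pairs is at most
$$\ell q^2\Big(\frac{t^3}{q^3}+\frac1{q^2t^4}\Big)=\ell\Big(\frac{t^3}q+\frac1{t^4}\Big).\tag{2}$$

**Step 5: Too many additive pairs.** Let $Z$ be the set of maps whose $j$th coordinate functional lies in $Z_j$ for every $j$. Then $|Z|\le t^{6\ell}$. Let $[x_0,L]$ be the state that $A$ holds by $(*)$.

For each $a\in\operatorname{supp}L$ there is an index $j=j(a)$ such that
$$a^{(j)}\ne g(x_0)\quad\text{for all }g\in Z_j.\tag{3}$$
Otherwise we would have $a=z(x_0)$ for some $z\in Z$.

Let $X=(x_0,y,y')$ with $y,y'$ independent and uniform, and let $\Lambda$ be a table given by (M4) for this view. For $\omega\in\operatorname{supp}\Lambda$, put $j=j(\omega_1)$ and define the cone
$$S_\omega=\{\lambda\in\mathbb F^3:(\lambda X,(\lambda\omega)^{(j)})\in\Gamma'_j\}.$$

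Draw a uniform $\lambda$ independently of $X$, and consider three bad events.

- The conclusion of (M4) fails for $\lambda$. This has probability at most $t^2/q$.
- We have $\lambda X\notin U$. This has probability at most $q^{-2}+3t^2/q$.
- We have $(\lambda\omega)^{(j)}=g(\lambda X)$ for some $\omega\in\operatorname{supp}\Lambda$ and $g\in Z_j$, where $j=j(\omega_1)$. Each such equation is linear in $\lambda$, and by (3) the coefficient of $\lambda_1$ is nonzero. So this event has probability at most $t^7/q$.

These probabilities sum to less than $1/4$.

Suppose that no bad event occurs, and let $x=\lambda X$. Then $A$ holds $[x,\lambda\Lambda]$ and $B$ holds $[x,L_x]$. If the two lists had disjoint supports, then by (M1) both sets would hold $[x,\lambda\Lambda+L_x]$, which is impossible. So $\lambda\omega\in\operatorname{supp}L_x$ for some $\omega\in\operatorname{supp}\Lambda$. For $j=j(\omega_1)$, the point $(x,(\lambda\omega)^{(j)})$ lies in $\Gamma_j$ and on no removed graph. Hence $\lambda\in S_\omega$.

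By Markov's inequality, with probability at least $1/2$ over $X$ the cones $S_\omega$ cover at least half of $\mathbb F^3$. One of them then has density at least $1/(2t)$. By Lemma 7, independent uniform $\lambda,\lambda'$ satisfy $\lambda,\lambda',\lambda+\lambda'\in S_\omega$ with probability at least $1/(16t^3)$. When this happens, $(\lambda X,\lambda'X)$ is additive. Therefore
$$\mathbb P[(\lambda X,\lambda'X)\text{ is additive}]\ge\frac1{32t^3}.$$

On the other hand, $(\lambda_2,\lambda_3)$ and $(\lambda'_2,\lambda'_3)$ are linearly independent except with probability at most $2/q$. When they are independent, the pair $(\lambda X,\lambda'X)$ is uniform. By (2), the same probability is at most
$$\frac2q+\frac{\ell t^3}q+\frac\ell{t^4}<\frac1{50t^3},$$
where we used $t\ge100\ell$ and $q\ge t^{13}$. This contradiction shows that any two $tk$-closed sets intersect. $\blacksquare$

### D. Proof from Section VI

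*Proof of Theorem 2.* We build a subgraph $H$ in at most $J$ rounds, where $J=O(\ln^{5/2}n)$ is a bound depending only on $n$ that is justified below. Let $t=\lceil4J\ln n\rceil$. For large $C$, the digraph $G$ is $(tr+1)$-robust. Each vertex $v$ carries a probability vector $y_v$ on $V$, initially the point mass at $v$.

*One round.* Given a linear functional $g$, let $V_1$ be the set of vertices $v$ for which $g(y_v)$ is at most the midpoint of the range of these values. Let $V_2=V\setminus V_1$. Apply Lemma 1 with $k=tr$ to get $i$ and $D$, and add $D$ to $H$.

Fix $v$, and let $S\ni v$ be a random $r$-closed set of $(V,D)$, with any distribution. The intersection of $t$ independent copies of $S$ is $tr$-closed, so it meets $V_i$. Hence $\sum_{w\in V_i}\mathbb P[w\in S]^t\ge1$, and some $w\in V_i$ has $\mathbb P[w\in S]\ge n^{-1/t}$.

By the minimax theorem, there is a probability vector $\pi_v$ on $V_i$ with $\pi_v(S)\ge n^{-1/t}$ for every $r$-closed set $S\ni v$ of $(V,D)$. Simultaneously replace each $y_v$ by $\sum_w\pi_v(w)y_w$. This at least halves the range of $g$, and it increases the range of no linear functional.

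By induction on the rounds, every $r$-closed set $S$ of the final graph $H$ satisfies, at the end,
$$y_v(S)\ge n^{-J/t}>3/4\qquad\text{for all }v\in S.\tag{4}$$

*One phase.* Let $\Delta$ be the Euclidean diameter of the current vectors. Apply Lemma 8 to their differences, obtaining a map $\Pi$ with $p=O(\ln n)$ coordinates. Each coordinate has range at most $2\Delta$. Spend $O(\ln(2p))$ rounds on each coordinate to reduce its range to at most $\Delta/\sqrt{8p}$.

Every difference $y$ of two new vectors is a convex combination of old differences. By bilinearity,
$$\|y\|_2^2\le\|\Pi y\|_2^2+\Delta^2/8\le\Delta^2/4 .$$
So a phase at least halves the diameter.

After $O(\ln n)$ phases the diameter is below $1/(2\sqrt n)$. This takes $O(p\ln(2p)\ln n)=O(\ln^{5/2}n)$ rounds, which justifies the choice of $J$. We then have $|y_u(S)-y_v(S)|<1/2$ for all $u,v$ and $S$.

If $A\ni u$ and $B\ni v$ were disjoint $r$-closed sets of $H$, then (4) would give $y_u(A)>3/4$ and $y_v(A)<1/4$, a contradiction. So $H$ is $(r+1)$-robust. Its in-degrees are at most $J(tr+1)=O(r\ln^6n)$. $\blacksquare$

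## References

[1] Y. Yi, Y. Wang, X. He, S. Patterson, and K. H. Johansson, "A sample-based algorithm for approximately testing $r$-robustness of a digraph," arXiv:2207.12110, 2022.

[2] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, 1980.

[3] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[5] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," *PODC*, 2012.

[6] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, 2019.

[7] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, 2019.

[8] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, 2015.

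[9] J. Usevitch and D. Panagou, "Determining $r$- and $(r,s)$-robustness of digraphs using mixed integer linear programming," *Automatica*, 2020.

[10] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, 1992.

[11] W. Mader, "Minimal $n$-fach zusammenhängende Digraphen," *J. Combin. Theory Ser. B*, 1985.

[12] L. Guerrero-Bonilla, A. Prorok, and V. Kumar, "Formations for resilient robot teams," *IEEE Robot. Autom. Lett.*, 2017.

[13] H. Lee and D. Panagou, "Construction of the sparsest maximally $r$-robust graphs," *CDC*, 2024.

[14] S. Dobzinski, "Two randomized mechanisms for combinatorial auctions," *APPROX*, 2007.

[15] H. Mendes and M. Herlihy, "Multidimensional approximate agreement in Byzantine asynchronous systems," *STOC*, 2013.

[16] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability: towards tight results," *SIAM J. Comput.*, 1998.

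[17] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, 1996.

[18] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," *STOC*, 1997.

[19] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.
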